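# Convex Condorcet Optimization and the Price of Neutrality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Soft Condorcet Optimization (SCO) and its weighted variant rank agents by minimizing a nonconvex loss. Their Condorcet guarantees concern a global minimum that training may not reach. Convex methods such as Bradley-Terry have no spurious minima, but they can miss a Condorcet winner.

**Objectives and Research Questions:** We ask how many parameters a convex loss needs in order to identify every Condorcet winner among $m\ge3$ agents.

**Methods:** We consider all losses that average one convex, lower-bounded term per vote, with any rule for reading a winner from the parameters. Profiles are probability distributions over complete rankings. The guarantee must hold at all sufficiently accurate minimizers.

**Results:** A neutral loss, which treats agents symmetrically, needs exactly $\binom m2$ parameters. With at most half that number, it has the same minimizers on two profiles whose Condorcet winners differ and have margins at least $m^{-20}$. Without neutrality, the number needed lies between $\lfloor 3(m-1)/2\rfloor$ and $2m-3$. If only winners with a known margin $\gamma$ must be found, an explicit neutral loss with $O(m\log m/\gamma)$ parameters suffices.

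**Conclusions:** In this model, a loss with an unconditional Condorcet guarantee cannot be convex, neutral, and smaller than the full table of pairwise margins. Dropping neutrality reduces its size from quadratic to linear.

## KEYWORDS

agent evaluation; social choice; Condorcet winner; convex surrogate losses

## 1 INTRODUCTION

A rating system compresses many comparisons into a few numbers per agent. If one agent beats every other by majority, those numbers should reveal it. Such an agent is a *Condorcet winner*.

SCO [11] gives this agent the maximum rating at every global minimum of a sigmoid loss. Koivula [10] weights the loss toward the top of each vote and obtains a guarantee above a margin threshold. His experiments expose a gap between the objective and the optimizer: standard SCO, despite its unconditional guarantee, found the winner in only 81.1% of the PrefLib instances that have one. Both papers point out that their losses are nonconvex.

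We study whether this nonconvexity can be avoided. We allow any convex per-vote loss, any auxiliary parameters, and any rule for extracting the winner. The answer depends on *neutrality*, the requirement that the names of the agents do not matter.

For $m\ge 3$ agents and weighted profiles of complete rankings, our contributions are as follows.

1. A neutral convex loss that identifies every Condorcet winner needs $\binom m2$ parameters, and this is tight. With fewer, there are two profiles with different winners and identical minimizers, and we bound their margins explicitly (Theorem 1).
2. Without neutrality, a smooth, strongly convex loss with $2m-3$ parameters identifies every Condorcet winner. At least $\lfloor3(m-1)/2\rfloor$ are necessary if the guarantee is to hold at all sufficiently accurate minimizers (Theorem 2).
3. For each margin $\gamma$, we give a neutral convex loss with $\lceil 9\ln m/\gamma\rceil$ ratings per agent that top-ranks every Condorcet winner of margin at least $\gamma$ (Theorem 3).

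## 2 BACKGROUND AND RELATED WORK

### 2.1 Agent Evaluation

The agents are $1,\dots,m$, and $P=\binom m2$. A vote $v$ is a strict ranking of all agents. Put $x_v(a,b)=1$ if $v$ ranks $a$ above $b$, $x_v(a,b)=-1$ if it ranks $b$ above $a$, and $x_v(a,a)=0$.

A *profile* $p$ is a probability distribution over votes. Its margin matrix is $M_p=\sum_v p_vx_v$. Agent $c$ is a Condorcet winner if its *margin* $\min_{b\ne c}M_p(c,b)$ is positive.

Lanctot et al. [11] give an example in which both Elo and a convex Fenchel-Young loss miss the Condorcet winner. Ge et al. [8] prove related failures for linear reward models trained with pairwise losses. An et al. [1] design differentiable versions of classical voting rules, including a sigmoid version of Kemeny's rule.

### 2.2 Convex Surrogate Losses

Duchi et al. [6] show that common convex ranking losses are inconsistent for pairwise disagreement. Calauzènes et al. [3] extend this to all convex losses whose parameters are scores to be sorted. Ramaswamy and Agarwal [15] allow arbitrary decoding and prove that at least $P-2$ parameters are needed when the labels are preference graphs.

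These results require an optimal *complete ranking*. We require only one agent, and only when a Condorcet winner exists. This is calibration on a subset of distributions, which Nueve et al. [14] study for classification. Theorem 2 shows that the quadratic bound of [15] does not carry over to our task. Theorem 1 shows that neutrality restores it.

Our lower bounds start from an idea of Ramaswamy and Agarwal [15] and Finocchiaro et al. [7]: a minimizer in $d$ dimensions stays optimal along a subspace of profiles of codimension at most $d$. The new step is to transport these subspaces along a sequence of profiles in which agents are eliminated one at a time, so that constraints from different profiles accumulate.

## 3 MOTIVATION

Convexity lets a guarantee about a loss become a guarantee about training. A small parameter count matters when there are many agents: the Diplomacy data in [11] has 52,958 players, and hence about 1.4 billion pairs. Neutrality ensures that the order in which agents are listed has no effect on the objective. Bradley-Terry has all three properties, so it is natural to look for a replacement that keeps them and also respects Condorcet winners.

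## 4 CONVEX CONDORCET OPTIMIZATION

A *convex loss with $d$ parameters* consists of a nonempty convex set $\Theta$ of dimension at most $d$ and, for each vote $v$, a convex function $\ell_v:\Theta\to\mathbb R$ that is bounded below. The loss and excess loss on a profile are

$$L_p(\theta)=\sum_vp_v\ell_v(\theta),\qquad R_p(\theta)=L_p(\theta)-\inf_\Theta L_p .$$

The loss has the **Condorcet guarantee** if there is a *decoder*, a map from $\Theta$ to the agents, with the following property. For every profile $p$ with a Condorcet winner $c$, there is a $\delta>0$ such that the decoder returns $c$ whenever $R_p(\theta)<\delta$.

The loss is **neutral** if $\inf_\Theta L_p$ is unchanged when the agents in $p$ are relabeled. This holds whenever a relabeling can be undone by a bijection of $\Theta$, such as permuting rating vectors. For instance, it holds for weighted SCO with the sigmoid replaced by any nonnegative convex function.

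> **Example 1 (Bradley-Terry).** Take two votes $1\succ2\succ3$, one vote $1\succ3\succ2$, and two votes $2\succ3\succ1$. Up to relabeling, these have the margins of an example in [11]. Agent 1 is the Condorcet winner, and the row sums of $M_p$ are $(2,2,-4)/5$. Exchanging agents 1 and 2 changes the winner and preserves the row sums. The Bradley-Terry loss depends on the profile only through these sums, so no decoder can be correct on both profiles.

### 4.1 Theoretical Properties

Let $\mathcal M\cong\mathbb R^P$ be the space of skew-symmetric $m\times m$ matrices, with one coordinate per pair $a<b$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, so $\|Y\|\le|Y|\le m\|Y\|$.

We use a symmetric form of McGarvey's construction [13]. Let $\mu_{ab}$ be the uniform distribution on votes that put $a$ immediately above $b$. It has margin 1 on $(a,b)$ and margin 0 on every other pair. For $\|X\|\le1$, define

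$$p_X=\frac1{2P}\sum_{a\ne b}\bigl(1+X(a,b)\bigr)\mu_{ab}.$$

This profile has margin matrix $X/P$. We write $L_X$ and $R_X$ for its loss and excess loss, and put

$$G(X)=\inf_\Theta L_X,\qquad D_X(Y)=2G(X)-G(X+Y)-G(X-Y).$$

The function $G$ is finite and concave, hence continuous for $\|X\|<1$. So $D_X$ is convex, even, and nonnegative, with $D_X(0)=0$. In particular, $D_X(\alpha Y)\le D_X(Y)$ for $|\alpha|\le1$. Since $L_X$ is affine in $X$,

$$R_{X+Y}+R_{X-Y}=2R_X+D_X(Y).\tag{1}$$

If $D_X(2Y)=0$, then $G$ is affine between $X-2Y$ and $X+2Y$. For each $\theta$, the map $\alpha\mapsto R_{X+\alpha Y}(\theta)$ is then affine and nonnegative on $[-2,2]$. Therefore

$$D_X(2Y)=0\quad\Longrightarrow\quad \tfrac12R_X\le R_{X\pm Y}\le\tfrac32R_X.\tag{2}$$

The first lemma adapts the argument of [7, 15]. It does not assume that minima are attained.

**Lemma 1 (Invisible directions).** Let $d<P$ and $\|X\|\le1/4$. There is a subspace $V\subseteq\mathcal M$ of dimension $P-d$ such that $D_X(Y)=0$ for all $Y\in V$ with $\|Y\|\le1/4$.

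*Proof.* Work in the affine hull of $\Theta$. Choose increasing polytopes $\Theta_i$ whose union is the relative interior of $\Theta$, and put $G_i(U)=\min_{\Theta_i}L_U$. By convexity, restricting to the relative interior does not change the infimum. Thus $G_i\to G$ pointwise. As these functions are concave, the convergence is locally uniform on the open cube.

Let $\theta$ minimize $L_X$ on $\Theta_i$. There are subgradients $\zeta_v\in\partial\ell_v(\theta)$ such that $-\sum_v(p_X)_v\zeta_v$ is normal to $\Theta_i$ at $\theta$. The map $Y\mapsto\sum_v(p_{X+Y}-p_X)_v\zeta_v$ is linear and has rank at most $d$. Choose a subspace $V_i$ of its kernel with dimension $P-d$.

For $Y\in V_i$ with $\|Y\|\le1/2$, the same subgradients show that $\theta$ minimizes $L_{X\pm Y}$ on $\Theta_i$. Hence $G_i(X+Y)+G_i(X-Y)=2G_i(X)$. Any subsequential limit $V$ of the $V_i$ has the required property. □

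**Lemma 2 (Moving the profile).** Let $0<\tau<1$, and let $X$, $Y$, and $2Z/\tau$ have maximum norm at most $1/4$. Then

$$D_{X+Z}((1-\tau)Y)\le D_X(Y)+2\tau D_X(Z/\tau),\tag{3}$$

$$D_X((1-\tau)Y)\le D_{X+Z}(Y)+2\tau D_X(2Z/\tau).\tag{4}$$

*Proof.* Take a supergradient $\xi$ of $G$ at $X$, and put $B(U)=G(X)+\langle\xi,U\rangle-G(X+U)$. Then $B$ is convex and nonnegative, $B(0)=0$, and $D_X(U)=B(U)+B(-U)$. Also,

$$D_{X+Z}(U)=B(Z+U)+B(Z-U)-2B(Z).$$

Inequality (3) follows from $B(Z\pm(1-\tau)Y)\le\tau B(Z/\tau)+(1-\tau)B(\pm Y)$.

The same argument from $X+Z$, with step $-Z$, bounds the left side of (4) by $D_{X+Z}(Y)+2\tau D_{X+Z}(Z/\tau)$. Since $B$ is nondecreasing along rays,

$$D_{X+Z}(Z/\tau)\le B\bigl((1+1/\tau)Z\bigr)+B\bigl((1-1/\tau)Z\bigr)\le D_X(2Z/\tau).\qquad\square$$

## 5 RESULTS

### 5.1 Neutral Losses

**Theorem 1 (Neutral losses confuse winners).** Let $m\ge3$. For every neutral convex loss with $d<P$ parameters, there are profiles $p,p'$ with different Condorcet winners, each of margin at least

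$$m^{-8-6P/(P-d)},$$

such that $\frac13R_p\le R_{p'}\le3R_p$ on $\Theta$. In particular, $L_p$ and $L_{p'}$ have the same minimizers.

We eliminate agents one at a time, each time using the approximately prescribed perturbation that is least visible to the loss. A completely invisible perturbation produces the two profiles. If there is none, each elimination constrains a new block of directions, until no room remains for the subspace of Lemma 1.

*Proof.* **Step 1: Decompose the margins.** We iterate the decomposition into score differences and circulations used in [9]. Let $S_n=\{1,\dots,n\}$, and let $\Gamma_n$ be the group of permutations of $S_n$, acting on $\mathcal M$ by relabeling.

For $2\le n\le m$, let $\mathcal Z_n$ consist of the matrices supported on $S_n\times S_n$ with zero row sums. Put $\mathcal Z_{m+1}=\mathcal M$. Then $\dim\mathcal Z_n=\binom{n-1}2$, and $\mathcal Z_2=0$.

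The orthogonal complement $\mathcal L_n$ of $\mathcal Z_n$ in $\mathcal Z_{n+1}$ has dimension $n-1$. It consists of the matrices $J_nu$, where $u\in\mathbb R^n$ sums to zero and

$$(J_nu)(a,b)=u_a-u_b,\qquad (J_nu)(a,n+1)=-nu_a\qquad(a,b\in S_n).$$

All other pairs have value zero. Here and below, entries involving agent $m+1$ are omitted. Write $W=W_{<n}+W_n+W_{>n}$ for the components of $W$ in $\mathcal Z_n$, $\mathcal L_n$, and $\mathcal Z_{n+1}^\perp$. The group $\Gamma_n$ preserves all three spaces.

Let $T_n=J_nu$ for $u=(\frac1n,\dots,\frac1n,\frac1n-1)$. This matrix is $\Gamma_{n-1}$-invariant, and its nonzero coordinates are

$$T_n(a,n)=1,\quad T_n(a,n+1)=-1\quad(a<n),\qquad T_n(n,n+1)=n-1.\tag{5}$$

**Step 2: Eliminate agents.** Set

$$q=P-d,\qquad\rho=\tfrac18m^{-6P/q},\qquad g=\frac{\rho}{8m^2},\qquad\kappa=\frac1{4m^2}.$$

Start with $n=m$ and $X_m=0$. At stage $n$, the matrix $X_n$ will be $\Gamma_n$-invariant. By neutrality, so is the function $D_{X_n}$. Define

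$$\eta_n=\min_{\|F-T_n\|\le\kappa}D_{X_n}(\rho F).$$

By averaging, choose a minimizer $F_n$ that is $\Gamma_{n-1}$-invariant. Proceed as follows.

- **(a)** If $\eta_n=0$, stop.
- **(b)** Otherwise, if $n=2$ or $D_{X_n}(2\rho T_{n-1})>0$, stop.
- **(c)** Otherwise, put $X_{n-1}=X_n+gnF_n$ and continue.

We have $\|F_n\|\le m$, $\|X_n\|\le\rho m/8$, and $\rho m\le1/8$. These bounds give the norm conditions in every use of Lemmas 1 and 2 below. Let $s$ be the stage at which the process stops.

**Step 3: Stopping in (a) proves the theorem.** Consider

$$X=X_s-gF_s=g\Bigl(\sum_{n>s}nF_n-F_s\Bigr).$$

If each $F_n$ were equal to $T_n$, then (5) would give the following values of $X(s,b)/g$:

- $1$ for $b<s$;
- $(s+1)-(s-1)=2$ for $b=s+1$;
- $b-(b-1)=1$ for $b>s+1$.

The actual values differ from these by at most $m^2\kappa=1/4$. Thus $s$ is the Condorcet winner of $p_X$, with margin at least

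$$\frac g{2P}\ge\frac{m^{-6P/q}}{64m^4}\ge m^{-8-6P/q}.$$

Let $\pi$ exchange agents 1 and $s$. Then $X'=\pi X=X_s-g\pi F_s$ has winner 1 with the same margin. Since $2g\le\rho$, the function $D_{X_s}$ vanishes at $2gF_s$ and at $2g\pi F_s$. By (2), both $R_X$ and $R_{X'}$ lie between $\frac12R_{X_s}$ and $\frac32R_{X_s}$, as required.

It remains to rule out (b). Suppose the process stops there, so that $\eta_n>0$ for all $n\ge s$.

**Step 4: Transport the invisible directions.** For $n>s$, the process continued because $D_{X_n}(2\rho T_{n-1})=0$. Applying (3) with $\tau=1/2$ gives

$$\eta_{n-1}\le D_{X_{n-1}}(\rho T_{n-1})\le D_{X_n}(2gnF_n)\le\eta_n.\tag{6}$$

Let $V$ be the subspace of Lemma 1 at $X_s$. Fix $W\in V$ with $|W|=1/8$, so that $D_{X_s}(2W)=0$.

Now take $\tau=1/(4m)$. Since $2gn/\tau\le\rho$, inequality (4) gives, for $n>s$ and $\|Y\|\le1/4$,

$$D_{X_n}((1-\tau)Y)\le D_{X_{n-1}}(Y)+2\tau\eta_n.$$

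Iterating and using (6), we obtain $D_{X_n}(2(1-\tau)^{n-s}W)\le\eta_n/2$. As $(1-\tau)^m\ge1/2$,

$$D_{X_n}(W)<\eta_n\qquad(s\le n\le m).\tag{7}$$

**Step 5: Bound each component.** We claim that

$$|W_n|\le4m^4\max\{\rho,|W_{>n}|\}\quad(s\le n\le m),\qquad |W_{<s}|\le4m^4\rho.\tag{8}$$

For the first bound, write $W_n=J_nu$. Changing the sign of $W$ or applying an element of $\Gamma_n$ preserves $D_{X_n}(W)$ and the norms involved. So we may assume $u_n=-\|u\|$.

Average $W$ over $\Gamma_{n-1}$. The three components behave as follows.

- $W_{<n}$ becomes zero. Its average vanishes within $S_{n-1}$ by symmetry, and then vanishes everywhere because its row sums are zero.
- $W_n$ becomes $\alpha T_n$, where $\alpha=\frac n{n-1}\|u\|$.
- $W_{>n}$ becomes a matrix $E$ with $\|E\|\le|W_{>n}|$.

By convexity and (7), $D_{X_n}(\alpha T_n+E)<\eta_n$. If $\alpha\ge\rho$ and $\|E\|\le\kappa\alpha$, scaling by $\rho/\alpha$ would contradict the definition of $\eta_n$. Hence $\|u\|\le\max\{\rho,|W_{>n}|/\kappa\}$. The first bound follows from $|J_nu|\le m^2\|u\|$.

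The second bound is trivial if $s=2$, so let $s\ge3$. For distinct $a,b,c\in S_s$, let $\Delta_{abc}\in\mathcal M$ have value 1 at $(a,b)$, $(b,c)$, and $(c,a)$, and value zero on all other pairs. Put

$$k_{abc}=W(a,b)+W(b,c)+W(c,a).$$

The zero set of $D_{X_s}$ contains $W$. It is convex, and it is invariant under negation and under $\Gamma_s$. It therefore contains

$$\frac16\sum_{\pi\in\mathrm{Sym}\{a,b,c\}}\operatorname{sgn}(\pi)\,\pi W=\frac{k_{abc}}3\Delta_{abc},$$

together with all relabelings of this matrix within $S_s$. Since $T_{s-1}=\sum_{i<s-1}\Delta_{i,s-1,s}$, it also contains $\frac{k_{abc}}{3(s-2)}T_{s-1}$. By (b), it does not contain $2\rho T_{s-1}$. Thus $|k_{abc}|<6m\rho$.

The projection onto $\mathcal Z_s$ has entries $W_{<s}(a,b)=\frac1s\sum_{c\in S_s\setminus\{a,b\}}k_{abc}$. So $|W_{<s}|\le6m^2\rho$, which completes (8).

**Step 6: Compare determinants.** On $V$, start with the quadratic form $Q(W)=64\rho^2|W|^2$. Its determinant in an orthonormal basis is $(64\rho^2)^q=m^{-12P}$. Add the forms

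$$|W_m|^2,\ |W_{m-1}|^2,\ \dots,\ |W_s|^2,\ |W_{<s}|^2$$

in this order. By (8) and homogeneity, each added form is at most $16m^8$ times the current form. An added form of rank $r$ therefore multiplies the determinant by at most $(1+16m^8)^r$.

The ranks sum to at most $P$, because the components belong to an orthogonal decomposition of $\mathcal M$. The final form is at least $|W|^2$. Hence

$$1\le(17m^8)^P\,m^{-12P}.$$

This is false for $m\ge3$, so the process stops in (a). □

**Corollary 1 (Exact number of parameters).** The least number of parameters of a neutral convex loss with the Condorcet guarantee is $\binom m2$.

*Proof.* If $d<P$, Theorem 1 gives parameters with arbitrarily small excess loss on two profiles with different winners. No decoder can be correct on both.

Conversely, $\ell_v(\theta)=|\theta-x_v|^2$ on $\Theta=\mathcal M$ is neutral and has $R_p(\theta)=|\theta-M_p|^2$. The decoder that maximizes $\min_{b\ne a}\theta(a,b)$ over $a$ gives the guarantee. □

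### 5.2 Losses Without Neutrality

**Theorem 2 (Linear size without neutrality).** Let $m\ge3$.

(i) **Guarantee.** There is a smooth, strongly convex loss on a box in $\mathbb R^{2m-3}$ that has the Condorcet guarantee.

(ii) **Lower bound.** Every convex loss with the Condorcet guarantee has at least $\lfloor3(m-1)/2\rfloor$ parameters.

For (i), we place the agents on a line. Two agents are compared only if everyone between them has been defeated more heavily than either of them. Few comparisons are in use at once, so they can share parameters.

> **Example 2 (Active comparisons).** Suppose five agents have total defeats $(0,3,1,2,0)$. The four adjacent pairs are compared, as are $(1,3)$, $(3,5)$, and $(1,5)$. The last comparison brings together the two agents that are still undefeated.

*Proof of (i).* **Step 1: Select the comparisons.** For $t\in\mathcal M$, define the total defeat of agent $a$ by $s_a(t)=\sum_b\max\{t(b,a),0\}$. For a pair $e=(i,j)$ with $i<j$, put $\omega_e(t)=1$ if $j=i+1$. Otherwise, let $\omega_e(t)$ be

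$$\min_{i<k<j}s_k(t)-\max\{s_i(t),s_j(t)\},$$

clipped to $[0,1]$. Each $\omega_e$ is $2m$-Lipschitz in the maximum norm. Call $e$ *active* at $t$ if $\omega_e(t)>0$.

If $i<i'<j<j'$, then $(i,j)$ and $(i',j')$ cannot both be active, since that would give $s_{i'}>s_j>s_{i'}$. The active pairs are thus noncrossing sides and diagonals of an $m$-gon. There are at most $2m-3$ of them.

**Step 2: Share the parameters.** As in sparse recovery [4], we compress by a linear map. Let $\Lambda:\mathcal M\to\mathbb R^{2m-3}$ have columns $u_e$, any $2m-3$ of which are linearly independent. A Vandermonde matrix will do. There are constants $0<c_1\le c_2$ such that $|\Lambda z|\le c_2\|z\|$ for all $z$, and $|\Lambda z|\ge c_1\|z\|$ whenever $z$ has at most $2m-3$ nonzero coordinates.

Put $\beta=c_1/(4mc_2)$ and define the compact set

$$\mathcal T=\{t\in\mathcal M:\ |t_e|\le\beta\omega_e(t)\text{ for every }e\}.$$

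Take $t,t'\in\mathcal T$ and $z=t-t'$. If $e$ is inactive at $t$, then $t_e=0$ and $|z_e|\le\beta\omega_e(t')\le2m\beta\|z\|$. Since $2m\beta<1$, the part of $z$ on the pairs active at $t$ has maximum norm $\|z\|$. Therefore

$$|\Lambda z|\ge(c_1-2m\beta c_2)\|z\|=\tfrac12c_1\|z\|.$$

So $\Lambda$ is injective on $\mathcal T$, with a continuous inverse.

**Step 3: Construct smooth weights.** Fix $e$. For each $t^0\in\mathcal T$ at which $e$ is active, choose an open ball centered at $\Lambda t^0$. By Step 2, we can take it so small that every $t\in\mathcal T$ mapped into it satisfies

$$\omega_e(t)\ge\tfrac12\omega_e(t^0),\qquad |t_f-t^0_f|\le|t_f|\quad\text{for every }f.\tag{9}$$

The second condition is automatic when $t^0_f=0$.

Countably many of these balls, with centers $\Lambda t^1,\Lambda t^2,\dots$, cover the images of all points of $\mathcal T$ at which $e$ is active. Choose smooth functions $\chi_i\ge0$ such that $\chi_i(|\theta-\Lambda t^i|^2)$ is positive exactly on the $i$th ball, and put

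$$w_e(\theta)=\sum_i\chi_i(|\theta-\Lambda t^i|^2).$$

Scale the $\chi_i$ down so that the series converges uniformly with all derivatives, $\chi_i\le2^{-i-1}\beta\omega_e(t^i)$, and $|\chi_i'|\le2^{-i-1}$. Then $\nabla w_e(\Lambda t)=\Lambda\psi^e(t)$, where

$$\psi^e(t)=\sum_i2\chi_i'(|\Lambda t-\Lambda t^i|^2)\,(t-t^i)$$

is continuous on $\mathcal M$. For $t\in\mathcal T$, (9) gives

$$0\le w_e(\Lambda t)\le\beta\omega_e(t),\qquad|\psi^e(t)_f|\le|t_f|.\tag{10}$$

Moreover, $w_e(\Lambda t)>0$ exactly when $e$ is active at $t$.

**Step 4: Define the loss and locate its minimum.** Let $\Theta$ be a closed box containing $\Lambda\mathcal T$, and define

$$\ell_v(\theta)=\tfrac12|\theta|^2-\varepsilon\sum_ex_v(e)\,w_e(\theta)\,\langle u_e,\theta\rangle.\tag{11}$$

Put $C=\max_{t\in\mathcal T}\sum_e|\langle u_e,\Lambda t\rangle|$. Choose $\varepsilon>0$ so small that $\varepsilon(1+C)\le1/2$ and every $\ell_v$ has Hessian at least $\frac12I$ on $\Theta$.

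For any profile $p$, we have $\nabla L_p(\Lambda t)=\Lambda(t-\varepsilon H(t))$, where

$$H(t)_f=M_p(f)\,w_f(\Lambda t)+\sum_eM_p(e)\langle u_e,\Lambda t\rangle\psi^e(t)_f.$$

On $\mathcal T$, the sum over $e$ has absolute value at most $C|t_f|$.

Consider the map that sends $t$ to $\varepsilon H(t)$ with each coordinate $f$ clipped to $[-\beta\omega_f(t),\beta\omega_f(t)]$. It is a continuous self-map of $[-\beta,\beta]^P$, so Brouwer's theorem gives a fixed point $t$. The clipping ensures that $t\in\mathcal T$. By (10),

$$|\varepsilon H(t)_f|\le\varepsilon(1+C)\beta\omega_f(t)\le\beta\omega_f(t).$$

No clipping therefore occurs at $t$, and $t=\varepsilon H(t)$. Thus $\Lambda t$ is stationary and is the unique minimizer of $L_p$. In addition,

$$|t_f-\varepsilon M_p(f)w_f(\Lambda t)|\le\tfrac12|t_f|.$$

So $t_f$ has the sign of $M_p(f)$ when $f$ is active, and $t_f=0$ otherwise.

**Step 5: Read off the winner.** Suppose $p$ has Condorcet winner $c$. By the sign property, $s_c(t)=0$.

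Suppose another agent also has zero total defeat, and take such an agent $b$ closest to $c$ on the line. Every agent between them has positive total defeat, so their pair is active. Then $t(c,b)>0$, contradicting $s_b(t)=0$.

Define the nonempty compact sets $K_a=\Lambda\{t\in\mathcal T:s_a(t)=0\}$, which do not depend on $p$. By injectivity, the minimizer lies in $K_c$ and in no other $K_a$. Decode $\theta$ as an agent whose set $K_a$ is nearest to $\theta$. This returns $c$ on a neighborhood of the minimizer. By strong convexity, that neighborhood contains all points of sufficiently small excess loss. □

*Proof of (ii).* We may assume $d<P$. For a set $S$ of at least two agents, call $X$ *$S$-tied* if $\|X\|<1/4$, $X$ vanishes within $S$, and $X(a,b)>0$ for $a\in S$ and $b\notin S$. Put

$$I(X)=\{Y:\|Y\|\le1/4,\ D_X(Y)=0\}.$$

This set is compact, convex, and symmetric about zero.

**Step 1: Each tied agent gives a constraint.** Let $X$ be $S$-tied and $a\in S$. We claim that there is a probability vector $y_a$ on $S\setminus\{a\}$ such that

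$$\varphi_a(Y)=\sum_by_a(b)\,Y(a,b)$$

vanishes on $I(X)$.

If not, Gordan's theorem of the alternative gives a $Y$ in the span of $I(X)$ with $Y(a,b)>0$ for all $b\in S\setminus\{a\}$. Scale it so that $2Y\in I(X)$ and $a$ is the Condorcet winner at $X+Y$. By (2) and the guarantee, there is a $\delta>0$ such that the decoder returns $a$ whenever $R_X<\delta$.

Take another $a'\in S$. There are matrices $X'$ arbitrarily close to $X$ with Condorcet winner $a'$. By (1),

$$R_X\le2R_{X'}+D_{X'}(X'-X),$$

and the last term tends to zero as $X'\to X$. Fix $X'$ so that this term is below $\delta/2$. A sufficiently accurate minimizer of $L_{X'}$ must then decode to both $a$ and $a'$, a contradiction.

**Step 2: Accumulate the constraints.** Fix $\rho>0$. Start with $X=0$ and with $S$ the set of all agents. At each stage, select an agent $b\in S$ and record functionals as follows.

- If $|S|$ is even, select any $b$ and record $\varphi_b$.
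- If $|S|$ is odd, choose for each $a\in S$ an agent $f(a)$ with $y_a(f(a))\ge1/m$. The map $f$ has no fixed point, so it is not an involution. Take $a$ with $f(f(a))\ne a$, select $b=f(a)$, and record $\varphi_a$ and $\varphi_b$.

The functionals recorded at a stage are independent even when restricted to the pairs in $S$ that contain $b$. In the even case, $\varphi_b$ is nonzero there. In the odd case, the restriction of $\varphi_a$ involves only $\{a,b\}$, while $\varphi_b$ involves the different pair $\{b,f(b)\}$. Both coefficients have absolute value at least $1/m$, so this independence survives taking limits.

Stop after the stage with $|S|=2$. At earlier stages, add a small common positive amount to $X(i,b)$ for all $i\in S\setminus\{b\}$, and remove $b$ from $S$. The new matrix $X'$ is tied on the new set. By continuity of $D$ and compactness, the amount can be chosen so that every point of $I(X')$ is within $\rho$ of $I(X)$.

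Let $V_\rho$ be the subspace of Lemma 1 at the last stage. Every recorded functional has absolute value at most $m\rho$ on $\{Y\in V_\rho:\|Y\|\le1/4\}$. Let $\rho\to0$ along a sequence on which all discrete choices are constant and the functionals and subspaces converge. The limit functionals vanish on a subspace of codimension $d$.

These functionals are linearly independent. In a linear relation, consider the earliest stage that appears, and restrict to the pairs containing its selected agent. All later functionals vanish there, which contradicts independence within that stage. We recorded one functional for each even size and two for each odd size, so

$$d\ge(m-1)+\lfloor(m-1)/2\rfloor=\lfloor3(m-1)/2\rfloor.\qquad\square$$

Theorem 2 has a direct consequence for ratings. Say that a loss *top-ranks Condorcet winners* if, on every profile that has one, every minimizer gives it the strictly highest rating.

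**Corollary 2 (Ratings need auxiliary parameters).** For $m\ge5$, no continuous convex loss on a compact convex set of rating vectors in $\mathbb R^m$ top-ranks Condorcet winners. For every $m\ge3$, a smooth, strongly convex loss with $m$ ratings and $2m-3$ auxiliary parameters does.

*Proof.* Suppose a loss of the first kind exists. On a profile with winner $c$, the set where $c$ is not strictly highest is compact and contains no minimizer. Returning a highest-rated agent therefore gives the Condorcet guarantee. This contradicts Theorem 2(ii), since $m<\lfloor3(m-1)/2\rfloor$ for $m\ge5$.

For the second claim, choose smooth functions $z_a:\mathbb R^{2m-3}\to[0,1]$ with zero sets $K_a$. Introduce ratings $r\in[-1,1]^m$ and add $\frac12\sum_a(r_a+\varepsilon'z_a(\theta))^2$ to (11). The Hessian differs from that of $\ell_v(\theta)+\frac12|r|^2$ by $O(\varepsilon')$, so the loss is strongly convex for small $\varepsilon'\in(0,1)$. The optimal $\theta$ is unchanged, and $r_a=-\varepsilon'z_a(\theta)$. The winner has rating zero and all other ratings are negative. □

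### 5.3 Neutral Losses with a Margin Threshold

As in weighted SCO [10], we can ask for a guarantee only above a given margin. Our construction unrolls the replicator dynamics, whose connection with majority voting is known [2]. It ties successive iterates together with quadratic penalties, as in the method of auxiliary coordinates [5]. Geometrically decreasing penalties make the loss jointly convex.

For a probability vector $y$ on the agents, put $\Phi_v(y)_a=y_a(1+(x_vy)_a)$. This is again a probability vector, since $|(x_vy)_a|\le1$ and $y^\top x_vy=0$.

**Theorem 3 (Guarantee above a margin).** Let $m\ge3$, $0<\gamma\le1$, $K=\lceil9\ln m/\gamma\rceil$, and $\lambda=\gamma^2/(128m^2)$. Let $\theta^0$ be the uniform distribution on the agents. The loss

$$\ell_v(\theta^1,\dots,\theta^K)=\sum_{j=1}^K\lambda^j\,\bigl|\theta^j-\Phi_v(\theta^{j-1})\bigr|^2,$$

defined on $K$ probability vectors, is neutral and strongly convex. On every profile with a Condorcet winner $c$ of margin at least $\gamma$, its minimizer satisfies $\theta^K_c\ge3/4$.

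*Proof.* Relabeling the agents permutes the coordinates, which gives neutrality. On the simplex, direct differentiation gives

$$|D\Phi_v[h]|\le(2+\sqrt m)|h|,\qquad|D^2\Phi_v[h,h]|\le2\sqrt m\,|h|^2.$$

Take a direction $(h^1,\dots,h^K)$ and put $h^0=0$. Since the simplex has diameter $\sqrt2$, the second derivative of the $j$th squared distance is at least

$$|h^j|^2-\bigl(2(2+\sqrt m)^2+4\sqrt{2m}\bigr)|h^{j-1}|^2\ \ge\ |h^j|^2-13m|h^{j-1}|^2.$$

Summing with weights $\lambda^j$ proves strong convexity, because $13m\lambda<1$.

Now let $\theta$ minimize $L_p$, and put $\Phi_p=\sum_vp_v\Phi_v$. Replacing $\theta^j$ by $\Phi_p(\theta^{j-1})$ decreases the $j$th term by $\lambda^j|\theta^j-\Phi_p(\theta^{j-1})|^2$. It increases the next term, if there is one, by at most $2\lambda^{j+1}$, and it changes no other term. Optimality gives

$$|\theta^j-\Phi_p(\theta^{j-1})|\le\sqrt{2\lambda}=\frac\gamma{8m}.$$

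By the margin assumption, $\theta^j_c\ge f(\theta^{j-1}_c)$, where $f(z)=z+\gamma z(1-z)-\gamma/(8m)$. The function $f$ is nondecreasing on $[0,1]$, and $f(z)\ge(1+\gamma/8)z$ on $[1/m,3/4]$. By induction,

$$\theta^j_c\ge\min\{3/4,\ (1+\gamma/8)^j/m\}.$$

Since $\ln(1+\gamma/8)\ge\gamma/9$, the choice of $K$ gives the result. □

## 6 DISCUSSION

### 6.1 Choice of Loss

Table 1 collects the bounds. Theorems 1 and 3 also locate the best margin threshold for a neutral convex loss with at most $P/2$ parameters: it lies between $m^{-20}$ and $O(\log m/m)$. An inverse polynomial margin is therefore the right scale for Theorem 1 at this size.

**Table 1: Parameters needed by a convex loss for $m\ge3$ agents.**

| Winners to be identified | Neutrality required | Parameters |
|---|---|---|
| All Condorcet winners | Yes | Exactly $\binom m2$ |
| All Condorcet winners | No | Between $\lfloor3(m-1)/2\rfloor$ and $2m-3$ |
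| Those of margin at least a known $\gamma$ | Yes | At most $(m-1)\lceil9\ln m/\gamma\rceil$ |

Both of our compact losses emphasize comparisons among the leading agents, in keeping with the motivation for weighted SCO. Their weights depend on the learned parameters, whereas those of [10] depend on positions within a vote.

The obstruction in Theorem 1 is specific to minimizing an average loss. Maximal lotteries [12] are neutral, select Condorcet winners, and solve a convex-concave saddle-point problem with $O(m)$ variables.

### 6.2 Limitations and Future Work

The lower bounds use profiles with real weights, which are limits of finite electorates. They do not bound the number of parameters needed for a fixed number of voters.

The upper bounds count parameters and do not establish running times. The weights in Theorem 2 come from an existence argument, and the coefficients in Theorem 3 span many orders of magnitude. We have not evaluated either loss empirically.

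The leading constant in Theorem 2, between $3/2$ and $2$, remains open. So does the best margin threshold for a neutral convex loss with a fixed number of ratings per agent.

## 7 CONCLUSION

We determined the number of parameters a convex loss needs for an unconditional Condorcet guarantee, exactly for neutral losses and up to an asymptotic factor of $4/3$ in general. A neutral loss needs one parameter for every pair of agents, while a loss that uses an ordering of the agents needs fewer than two per agent. Within the model studied here, no choice of position weights or convex replacement for the sigmoid can give SCO this guarantee while keeping it neutral and of linear size.

## REFERENCES

[1] Zhiyu An, Duaa Nakshbandi, and Wan Du. 2026. Differential Voting: Loss Functions for Axiomatically Diverse Aggregation of Heterogeneous Preferences. arXiv:2601.18824.

[2] Florian Brandl and Felix Brandt. 2024. A Natural Adaptive Process for Collective Decision-Making. *Theoretical Economics* 19, 2.

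[3] Clément Calauzènes, Nicolas Usunier, and Patrick Gallinari. 2012. On the (Non-)existence of Convex, Calibrated Surrogate Losses for Ranking. In *Advances in Neural Information Processing Systems* 25.

[4] Emmanuel Candès and Terence Tao. 2005. Decoding by Linear Programming. *IEEE Transactions on Information Theory* 51, 12.

[5] Miguel Á. Carreira-Perpiñán and Weiran Wang. 2014. Distributed Optimization of Deeply Nested Systems. In *Proceedings of AISTATS*.

[6] John C. Duchi, Lester Mackey, and Michael I. Jordan. 2010. On the Consistency of Ranking Algorithms. In *Proceedings of ICML*.

[7] Jessie Finocchiaro, Rafael Frongillo, and Bo Waggoner. 2021. Unifying Lower Bounds on Prediction Dimension of Consistent Convex Surrogates. arXiv:2102.08218.

[8] Luise Ge, Daniel Halpern, Evi Micha, Ariel D. Procaccia, Itai Shapira, Yevgeniy Vorobeychik, and Junlin Wu. 2024. Axioms for AI Alignment from Human Feedback. arXiv:2405.14758.

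[9] Xiaoye Jiang, Lek-Heng Lim, Yuan Yao, and Yinyu Ye. 2011. Statistical Ranking and Combinatorial Hodge Theory. *Mathematical Programming* 127.

[10] Santeri Koivula. 2026. Weighted Soft Condorcet Optimization. In *8th Games, Agents, and Incentives Workshop (GAIW-26)*.

[11] Marc Lanctot, Kate Larson, Michael Kaisers, Quentin Berthet, Ian Gemp, Manfred Diaz, Roberto-Rafael Maura-Rivero, Yoram Bachrach, Anna Koop, and Doina Precup. 2025. Soft Condorcet Optimization for Ranking of General Agents. In *Proceedings of AAMAS*, 1253–1262.

[12] Roberto-Rafael Maura-Rivero, Marc Lanctot, Francesco Visin, and Kate Larson. 2025. Jackpot! Alignment as a Maximal Lottery. arXiv:2501.19266.

[13] David C. McGarvey. 1953. A Theorem on the Construction of Voting Paradoxes. *Econometrica* 21, 4.

[14] Enrique Nueve, Bo Waggoner, Dhamma Kimpara, and Jessie Finocchiaro. 2024. Trading off Consistency and Dimensionality of Convex Surrogates for the Mode. arXiv:2402.10818.

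[15] Harish G. Ramaswamy and Shivani Agarwal. 2016. Convex Calibration Dimension for Multiclass Loss Matrices. *Journal of Machine Learning Research* 17.
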